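# The worst-case number of topology changes along the Huber group LASSO path for multiple time-course datasets

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background:** The Huber group LASSO of Liu, Wu and Zhang infers one gene network from several time courses. It combines a robust loss with a penalty that links the datasets. We ask how often the inferred network can change as the penalty parameter decreases, and how this number responds to additional datasets.

**Results:** Consider $p\ge2$ genes and $m$ time courses with $n$ transitions each, with the Huber threshold and the dataset weights fixed in advance. For fixed $p$ and $m$, the largest possible number of topology changes is
$$\Theta\big(n^{(p-1)\min(m,\,p-1)}\big).$$
A single edge attains this order on an open set of data. Uniformly over $n\ge8p$, the logarithm of the maximum has order $p\min(m,p)\log(n/p)+p\log m$. With squared error loss, the number of changes is bounded independently of $n$.

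**Conclusions:** In the worst case, each of the first $p-1$ datasets raises the exponent of $n$ by $p-1$, and further datasets do not raise it. For $m=p$ and $n=8p$, the worst-case path has $2^{\Theta(p^2)}$ changes. Using squared error loss, or a single time course with as many transitions in total, leaves at most $2^{O(p\log p)}$.

## Background

Time courses collected under different conditions may share a regulatory network while differing in the strengths of its edges. Liu, Wu and Zhang [1] therefore give each dataset its own autoregressive coefficients. They link the coefficients of each edge by the group LASSO penalty [2] and limit the effect of outliers by the Huber loss. Networks are computed on a grid of penalty values, and edges are scored from these networks. It is natural to ask how many changes the underlying solution path can contain.

The answer is known for simpler estimators. Mairal and Yu [3] proved that, under a full-rank condition, the longest LASSO path with $p$ regressors has $(3^p+1)/2$ linear segments. Gärtner et al. [4] found exponentially long paths for support vector machines. Rosset and Zhu [5] showed that the Huber LASSO for one dataset has a piecewise linear path. Group penalties generally give curved paths, and Le et al. [6] recently used real algebraic geometry to bound the statistical complexity of tuning them under squared error loss.

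The closest lower bound in terms of the number of observations comes from geometry. Rörig, Witte and Ziegler [7] proved that, for fixed $d$, a planar projection of the unit ball of a sum of $n$ absolute linear forms in $\mathbb R^d$ has $\Theta(n^{d-1})$ vertices in the worst case. Such sums are limits of Huber losses, and our result for one dataset is an analogue of their theorem.

This study determines the exact exponent of $n$ for every number of genes and datasets. To our knowledge, it was unknown for every $m\ge2$. The exponent can be quadratic in $p$. The reason is that each dataset can act as a quantizer with about $n^{p-1}$ levels, while each group norm can pass the rounding error to another dataset, as in a pipelined analog-to-digital converter.

Our quantizer combines the zigzag arrangements of [7] with Yarotsky's sawtooth expansion of the square function [8], and is related to the folding construction of Ben-Tal and Nemirovski [9]. The upper bound uses the standard reweighted form of the group penalty [10] and a theorem of Basu, Pollack and Roy [11].

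The Model section defines the quantity to be counted. The Results section states the bounds, and the Conclusions section discusses their scope. The main proofs are in the Method section.

## Model

Dataset $k$, for $k=1,\dots,m$, consists of expression vectors $x_{k1},\dots,x_{k,n+1}\in\mathbb R^p$. For a target gene $i$, let $y_{kt}$ be coordinate $i$ of $x_{k,t+1}$. Write $b_k\in\mathbb R^p$ for the coefficients in dataset $k$, and $b_{(\ell)}=(b_{1\ell},\dots,b_{m\ell})$ for the group of the edge $\ell\to i$. The estimator of [1] minimizes
$$J_\lambda(b)=\sum_{k=1}^m w_k\sum_{t=1}^n H_\delta(y_{kt}-x_{kt}^Tb_k)+\lambda\sum_{\ell=1}^p\|b_{(\ell)}\|,\tag{1}$$
where $\|\cdot\|$ is the Euclidean norm and
$$H_\delta(\theta)=\begin{cases}\theta^2,&|\theta|\le\delta,\\ 2\delta|\theta|-\delta^2,&|\theta|>\delta.\end{cases}$$
The threshold $\delta>0$ and the weights $w_k>0$ are arbitrary but fixed. We use the term *regression data* when the responses in (1) need not come from a time course.

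An edge is *selected* at $\lambda$ if its group is nonzero in every minimizer. This is the usual definition when the minimizer is unique. The selected edges of all target genes form the network at $\lambda$.

The *number of topology changes* is the largest $N$ for which there are $\lambda_0>\dots>\lambda_N>0$ with different networks at consecutive values. Let $N(p,m,n)$ be its supremum over all time courses. Throughout,
$$q=p-1,\qquad L=\min(m,q),\qquad r=\lfloor m/L\rfloor .$$

## Results

### Number of topology changes

**Theorem 1** *Let $p\ge2$, $m\ge1$ and $n\ge8p$. Let $R$ be the largest even integer with $2p(R+2)\le n$, so that $R\ge\max\{2,n/(6p)\}$. There is an absolute constant $C$ such that*
$$r^LR^{qL}\le N(p,m,n)\le m^{2p}\,(Cn/p)^{qL}.\tag{2}$$
*The lower bound is reached by one edge between two distinct genes, on a nonempty open set of time courses. At successive test values of $\lambda$, this edge is alternately zero in every minimizer and nonzero in every minimizer.*

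Thus the lower bound does not depend on how ties between minimizers are broken. Openness also gives the examples positive probability under the autoregressive model of [1], provided the initial states and errors have a positive joint density.

**Corollary 2** *For fixed $p\ge2$ and $m\ge1$, as $n\to\infty$,*
$$N(p,m,n)=\Theta\big(n^{(p-1)\min(m,p-1)}\big).$$
*For all $p\ge2$, $m\ge1$ and $n\ge8p$, with absolute constants,*
$$\log N(p,m,n)=\Theta\big(p\min(m,p)\log(n/p)+p\log m\big).$$

*Proof* The first statement and the upper half of the second follow directly from (2). Since $R^3\ge R+4>n/(2p)$ and $R\ge2$, we have $\log R\ge\frac14\log(n/p)$. This gives the first term of the lower bound. For $m\le q$, that term dominates $p\log m$. For $m>q$, use $q\log m\le q\log r+q\log(2q)\le q\log r+q^2$. ∎

### Comparison with the group LASSO

**Proposition 3** *If $H_\delta$ is replaced by squared error loss, there are at most $4p^2(32emp)^p$ topology changes, for every $n$.*

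Table 1 shows that both ingredients of (1) are needed for the quadratic exponent.

**Table 1 Worst-case numbers of topology changes.**

| Loss and data | $p,m$ fixed, $n\to\infty$ | $m=p$, $n=8p$ |
|---|---|---|
| Squared error, $m$ time courses | $O(1)$ | $2^{O(p\log p)}$ |
| Huber, one time course with $mn$ transitions | $\Theta(n^{p-1})$ | $2^{\Theta(p\log p)}$ |
| Huber, $m$ time courses | $\Theta(n^{(p-1)\min(m,p-1)})$ | $2^{\Theta(p^2)}$ |

The *E. coli* SOS example in [1] has $p=6$, $m=4$ and $n=49$. By Theorem 1, there are data of that size on which one edge enters or leaves the network at least $2^{20}$ times. A LASSO path with six regressors has at most 365 segments under the condition of [3].

## Conclusions

We have found the exact order of growth, in the length of the time courses, of the worst-case number of topology changes of the Huber group LASSO. The exponent grows with the number of datasets until there are $p-1$ of them. It then stops growing because, while a given edge is absent, the datasets interact through only $p-1$ scalar quantities. Any algorithm that lists all topology changes must, in the worst case, produce an output of the size given in Theorem 1.

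The constructed data have widely separated scales, and we make no claim about typical expression data. The results concern one solution path with fixed $\delta$, before any bootstrap averaging. The exact power of $m$ and the regime $n<8p$ are not determined here.

## Method

### Optimality conditions

Let $f$ be a differentiable convex function on $\mathbb R^{mp}$. Put $z=-\nabla f$, with blocks $z_{(\ell)}\in\mathbb R^m$. The *full problem* minimizes $f+\lambda\sum_\ell\|b_{(\ell)}\|$. The *reduced problem* adds the constraint $b_{(p)}=0$. We first collect some standard facts.

**Lemma 4**

*(a) A point with $b_{(p)}=0$ solves the reduced problem if and only if some $\eta\in[0,\infty)^q$ satisfies*
$$b_{(\ell)}=\eta_\ell z_{(\ell)},\qquad \|z_{(\ell)}\|\le\lambda,\qquad \eta_\ell(\lambda-\|z_{(\ell)}\|)=0\qquad(\ell\le q).\tag{3}$$

*(b) Suppose reduced solutions exist. They all have the same $z$, and we put $\rho(\lambda)=\|z_{(p)}\|$. Some full solution has $b_{(p)}=0$ if and only if $\rho(\lambda)\le\lambda$. If $\rho(\lambda)<\lambda$, all full solutions do.*

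*(c) Suppose $f$ is bounded below, $f_\nu$ are differentiable and convex, $\nabla f_\nu\to\nabla f$ uniformly on compact sets, and $\lambda_\nu\to\lambda>0$. For large $\nu$, reduced solutions exist and stay bounded. Their limit points are reduced solutions for $(f,\lambda)$, and $\rho_\nu(\lambda_\nu)\to\rho(\lambda)$.*

*Proof* Part (a) is the subgradient condition with $\eta_\ell=\|b_{(\ell)}\|/\lambda$.

Let $b,\tilde b$ be two solutions of the same problem, full or reduced. On the segment between them, $f$ and the penalty are convex with constant sum, so $f$ is affine. Hence $\tilde b$, like $b$, minimizes $f-\langle\nabla f(b),\cdot\rangle$ over $\mathbb R^{mp}$, and $\nabla f(\tilde b)=\nabla f(b)$. The subgradient condition for group $p$ now gives (b).

For (c), normalize $f_\nu(0)=f(0)$. The objectives then converge uniformly on compact sets. On a large sphere they eventually exceed their value at the origin, so by convexity their minimizers exist and lie inside it. Passing to limits and using (b) proves the claims. ∎

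Define $Z(f)$ as the set of $\lambda>0$ at which a reduced solution exists and $\rho(\lambda)\le\lambda$. For the loss in (1), this is the set on which the edge from gene $p$ is not selected.

### Upper bound

We use the following theorem [11]. For $s$ real polynomials of degree at most $d$ in $\nu$ variables, the sets on which their sign vector is constant have at most $\sum_{j=0}^{\nu}\binom sj4^jd(2d-1)^{\nu-1}$ connected components in total. For $s\ge\nu$, this number is at most
$$(8esd/\nu)^\nu.\tag{4}$$

In this subsection, a prime denotes the first $q$ coordinates of a vector, and $D=\operatorname{diag}(\eta)$.

**Lemma 5** *If $f=\sum_kf_k(b_k)$ and each $f_k$ is a convex polynomial of degree at most two, then $Z(f)$ has at most*
$$N_1=\min\{(32emp)^p,\ (32e)^{(m+1)p}\}$$
*connected components.*

*Proof* When $b_{(p)}=0$, we have $z_k'=g_k-G_kb_k'$ with $G_k$ positive semidefinite. The first equation in (3) becomes
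$$b_k'=(I+DG_k)^{-1}Dg_k.\tag{5}$$
Here $\Delta_k=\det(I+DG_k)=\det(I+D^{1/2}G_kD^{1/2})\ge1$. The product of $\Delta_k$ with any affine function of (5) is a polynomial in $\eta$ of degree at most $q$.

Thus $Z(f)$ is the projection of a set of pairs $(\eta,\lambda)\in\mathbb R^p$ determined by the signs of $\eta_1,\dots,\eta_q,\lambda$ and
$$(\lambda^2-\|z_{(\ell)}\|^2)\prod_k\Delta_k^2\qquad(\ell\le p).$$
These are $2p$ polynomials of degree at most $2mp$. Projection cannot increase the number of components, so (4) gives the first bound.

For the second bound, keep the $b_k'$ as variables. There are then $\nu=mq+p\le(m+1)p$ variables. Conditions (3), $\eta\ge0$, $\lambda>0$ and $\|z_{(p)}\|\le\lambda$ involve $mq+2p\le2\nu$ polynomials of degree at most two. Apply (4) again. ∎

Now let $f=\sum_kf_k$ be the loss in (1). For dataset $k$, the hyperplanes $y_{kt}-x_{kt}'^Tb_k'=\pm\delta$ with $x_{kt}'\ne0$ divide $\mathbb R^q$ into at most
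$$Q=\sum_{i=0}^q\binom{2n}{i}\le(2en/q)^q$$
closed full-dimensional cells. Counted cell by cell, these have at most $4n\sum_{i<q}\binom{2n-1}{i}\le2qQ$ facets.

On a cell $\mathcal C$, each residual stays on one of the three branches of $H_\delta$. Extending those branches gives a convex polynomial $f_{k,\mathcal C}$ on $\mathbb R^p$ of degree at most two. Its full gradient agrees with that of $f_k$ on $\mathcal C\times\{0\}$.

**Lemma 6** *The reduced solutions for all $\lambda>0$ are covered by at most*
$$N_2=\min\{Q^m,\ (16eqmQ)^q\}$$
*products $\mathcal C_1\times\dots\times\mathcal C_m$ of cells.*

*Proof* The first bound counts all products. For the second, fix $\eta\ge0$. The equation $b_k'=Dz_k'(b_k')$ has at most one solution. Indeed, if two solutions have scores differing by $\zeta$, they differ by $D\zeta$. Convexity gives $\zeta^TD\zeta\le0$, so $D\zeta=0$.

Let $b_{k,\mathcal C}(\eta)$ be the vector (5) computed from $f_{k,\mathcal C}$. By uniqueness and the agreement of gradients, a reduced solution with multiplier $\eta$ has $b_k'\in\mathcal C$ if and only if $b_{k,\mathcal C}(\eta)\in\mathcal C$. This condition is decided by the signs of one polynomial of degree at most $q$ for each facet of $\mathcal C$.

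There are at most $2qmQ$ such polynomials in $q$ variables. By (4), they have at most $(16eqmQ)^q$ sign vectors. One product of cells suffices for each sign vector. ∎

*Proof of the upper bound in Theorem 1 and of Proposition 3* By Lemma 4(c), $Z(f)$ is closed in $(0,\infty)$. Let $\lambda_*>0$ be a boundary point, and take $\lambda_\nu\to\lambda_*$ outside $Z(f)$. Along a subsequence, reduced solutions at $\lambda_\nu$ lie in one product from Lemma 6 and converge to a reduced solution at $\lambda_*$ in that product.

Put $\tilde f=\sum_kf_{k,\mathcal C_k}$. The gradients of $f$ and $\tilde f$ agree at all these points, so they are reduced solutions for $\tilde f$ with the same values of $\rho$. Thus $\lambda_\nu\notin Z(\tilde f)$ and $\lambda_*\in Z(\tilde f)$. Hence $\lambda_*$ is a boundary point of $Z(\tilde f)$, and $Z(f)$ has at most $2N_1N_2$ boundary points.

Each boundary point accounts for at most two changes of the edge. The same argument applies to every regressor and target, so
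$$N(p,m,n)\le4p^2N_1N_2 .$$
For $m\le q$, this is at most $4p^2(32e)^{(m+1)p}Q^m$. For $m>q$, it is at most $4p^2(32emp)^p(16eqmQ)^q$. Since $p\le2q$ and $p\le2^q$, both expressions give the upper bound in (2). For squared error loss, Lemma 5 applies directly and gives the bound $4p^2N_1$. ∎

### Quadratic couplings from the group penalty

For the lower bound, we first show that (1) can imitate a simpler objective. Give each dataset a variable $v_k\in[0,1]^q$, let $h\in\mathbb R^L$, and consider
$$E_\mu(v,h)=\sum_k\Psi_k(v_k)+\sum_{\ell=1}^L\Big[\frac12\sum_k\big(\alpha_{k\ell}(v_k)-c_{k\ell}h_\ell\big)^2-\mu\gamma_\ell h_\ell\Big].\tag{6}$$
Here each $\alpha_{k\ell}$ is affine, each vector $c_\ell=(c_{k\ell})_k$ is nonzero, and $\gamma_\ell>0$. Each $\Psi_k$ is an affine function plus at most $n_0$ absolute values of affine functions. Each dataset also has at most $n_1$ designated affine functions of $v_k$, called *probes*.

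**Lemma 7** *Let $\mu$ range over a finite set of nonnegative numbers. Suppose that, for each $\mu$, every probe has a constant nonzero sign on the minimizers of $E_\mu$. Then there are $A>\max\mu$ and regression data with $q$ regressors and $n_0+n_1+2q$ observations per dataset with the following property. Each probe has its own observation, and at every minimizer of $J_{1-\mu/A}$, the value of $H_\delta'$ at that observation's residual is $2\delta$ times the sign of the probe.*

*Proof* We modify the objective in four steps. We repeatedly use the following fact for a continuous function that has compact domain or tends to infinity at infinity: a sufficiently small uniform perturbation keeps all minimizers in any prescribed neighborhood of the original ones. The probes then retain their signs and stay bounded away from zero.

*Step 1: group norms.* Rescale $h_\ell$ and $\gamma_\ell$ so that $\|c_\ell\|=1$, and put $\alpha_\ell=(\alpha_{k\ell}(v_k))_k$. Up to a constant, minimizing the $\ell$th bracket of (6) over $h_\ell$ leaves
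$$\tfrac12\|\alpha_\ell\|^2-\tfrac12(c_\ell^T\alpha_\ell)^2-\mu\gamma_\ell c_\ell^T\alpha_\ell.\tag{7}$$
Set $A_\ell=\gamma_\ell A$, $\lambda=1-\mu/A$ and $b_{(\ell)}=A_\ell^2c_\ell+A_\ell\alpha_\ell$. Uniformly on the cubes,
$$\|b_{(\ell)}\|=A_\ell^2+A_\ell c_\ell^T\alpha_\ell+\tfrac12\|\alpha_\ell\|^2-\tfrac12(c_\ell^T\alpha_\ell)^2+O(1/A).$$
Hence $\lambda\|b_{(\ell)}\|-A_\ell c_\ell^T\alpha_\ell$ equals (7) plus $\lambda A_\ell^2+O(1/A)$. Fix a large $A$ and make this replacement. The term $-A_\ell c_\ell^T\alpha_\ell$ is a sum of affine functions of the separate $v_k$ and does not depend on $\mu$, so we absorb it into the $\Psi_k$. Put $b_{(\ell)}=0$ for $L<\ell\le q$.

*Step 2: coordinates and probes.* Each $b_k\in\mathbb R^q$ is now an affine function of $v_k$. Perturb these maps slightly to make them bijective. For each probe $g$, add $|\kappa g|$ to the loss of its dataset, with $\kappa>0$ small.

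*Step 3: removal of the constraints.* The affine part of each loss is a constant plus one term $a\xi$ for each coordinate $\xi$ of $v_k$. Replace $a\xi$ by
$$(W+a/2)|\xi|+(W-a/2)|\xi-1|.$$
This equals $a\xi$ plus a constant on $[0,1]$, and it has outward slope $2W$ elsewhere. All other terms are globally Lipschitz. For large $W$, the objective therefore tends to infinity at infinity, and its unconstrained minimizers are exactly its minimizers on the cubes. Each loss is now, up to a constant, a sum of at most $n_0+n_1+2q$ terms $|g(v_k)|$ with $g$ affine.

*Step 4: the Huber loss.* Replace each such term by
$$\frac{w_k}{2\delta S}H_\delta\big(Sg(v_k)/w_k\big).$$
The error is at most $w_k\delta/(2S)$ everywhere. Multiply the objective by $2\delta S$ and use $2\delta S\,b_k$ as the coefficient vector. The residuals $Sg(v_k)/w_k$ are affine in this vector, so the objective has the form (1). For large $S$, the probe residuals have the required signs and exceed $\delta$ in absolute value at every minimizer. Add zero observations if necessary. ∎

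### One dataset as a quantizer

Let $P$ be the piecewise linear interpolant of $\xi^2$ at the integers. Thus $P(\xi)=\xi^2+\sigma(\xi)$, where $\sigma$ is even, has period one, and equals $\xi(1-\xi)$ on $[0,1]$. Let $T(\xi)=\operatorname{dist}(\xi,2\mathbb Z)$ and $K=R^q$. The next lemma produces $K$ linear pieces of $P$ from only $qR$ absolute values.

**Lemma 8** *There is a function $\Phi$ on $[0,1]^q$, equal to an affine function plus at most $qR$ absolute values of affine functions, such that*
$$\min_{\xi_2,\dots,\xi_q}\Phi(\xi_1,\dots,\xi_q)=P(K\xi_1).$$
*The minimum is attained only at $\xi_i=T(R^{i-1}\xi_1)$.*

*Proof* Put
$$\phi(a,\xi)=2P\Big(\frac{a+\xi}2\Big)+2P\Big(\frac{a-\xi}2\Big)-\xi .$$
For $\xi>0$, away from breakpoints, its slope in $\xi$ is $-1$ plus twice the number of even integers within distance $\xi$ of $a$. The slope is therefore $-1$ below $T(a)$ and at least $1$ above it. At $\xi=T(a)$, one of $(a\pm\xi)/2$ is an integer and the other differs from it by $\xi$. Hence
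$$\phi(a,\xi)=a^2+\xi-\xi^2\qquad\text{when }\xi=T(a).\tag{8}$$

Define $\Phi_1(\xi_1)=P(R\xi_1)$ and
$$\Phi_{i+1}(\xi_1,\dots,\xi_{i+1})=R^{2i}\big[\phi(R\xi_1,\xi_2)-\xi_2\big]+\Phi_i(\xi_2,\dots,\xi_{i+1}).$$
Suppose the minimization claims hold for $\Phi_i$, with $R^i$ in place of $K$. Minimizing $\Phi_{i+1}$ over $\xi_3,\dots,\xi_{i+1}$ leaves
$$R^{2i}\phi(R\xi_1,\xi_2)+\big[P(R^i\xi_2)-R^{2i}\xi_2\big].$$
On $[0,1]$, the slopes of the bracket have absolute value at most $R^{2i}-R^i$. The unique minimizer is therefore $\xi_2=T(R\xi_1)$. By (8), the minimum equals
$$R^{2i+2}\xi_1^2+\sigma(R^i\xi_2)=P(R^{i+1}\xi_1).$$
Since $T(jT(a))=T(ja)$ for integers $j$, the induction is complete. Take $\Phi=\Phi_q$.

Inside the cube, each copy of $\phi$ has $R$ break hyperplanes, and the final term $P(R\xi_q)$ has $R-1$. As $P$ is convex, each contributes one absolute value with a positive coefficient. ∎

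### Passing the remainder between datasets

We use $rL$ datasets, indexed by a *stage* $\ell\in\{1,\dots,L\}$ and a *copy* $s\in\{0,\dots,r-1\}$. Let $u_{\ell s}\in[0,K]$ be $K$ times the first coordinate of $v_{\ell s}$. Put
$$a_\ell=3\ell r-1,\qquad B=3Lr^2K+1 .$$
For a digit string $j\in\{0,\dots,rK\}^L$, define $\mu(j)=\sum_\ell a_\ell j_\ell B^{-\ell}$. The choice of $B$ gives
$$0\le\theta_\ell:=\sum_{i>\ell}a_ij_iB^{\ell-i}<1.\tag{9}$$
In particular, $\mu(j)$ is strictly increasing in lexicographic order.

For $\varepsilon>0$, let $E_\mu=\sum_{\ell=1}^L\varepsilon^\ell F_\ell$, where
$$\begin{aligned}F_\ell={}&\sum_s\Big[\Phi(v_{\ell s})+3sKu_{\ell s}+\tfrac12(u_{\ell s}-h_\ell)^2\Big]\\&+\tfrac12\sum_{i<\ell}\sum_s\big(a_iB^{\ell-i}u_{is}+h_\ell\big)^2-B^\ell\mu h_\ell .\end{aligned}\tag{10}$$
Each dataset occurs in at most one square containing $h_\ell$. Thus $E_\mu$ has the form (6), with $n_0=qR$.

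**Lemma 9** *For each digit string $j$, as $\varepsilon\to0$, the $v$-coordinates of all minimizers of $E_{\mu(j)}$ converge to the point with*
$$u_{\ell s}=\min\{K,\max(0,j_\ell-sK)\}\tag{11}$$
*and with the remaining coordinates given by Lemma 8.*

*Proof* The variable $h_\ell$ occurs only in $F_\ell$. Minimizing over it leaves a continuous function $\bar F_\ell$ of the variables in stages $1,\dots,\ell$, on a compact domain.

Compare a minimizer of $\sum_\ell\varepsilon^\ell\bar F_\ell$ with a point that differs from it only in stage $\ell$. The earlier terms are unchanged, and the later ones change by $O(\varepsilon^{\ell+1})$. Divide by $\varepsilon^\ell$. It follows that, at any limit point of minimizers, stage $\ell$ minimizes $\bar F_\ell$ with the earlier stages held fixed.

We identify this limit by induction on $\ell$. If (11) holds for the earlier stages, then $\sum_su_{is}=j_i$ for $i<\ell$. By Lemma 8, (9) and (10), stage $\ell$ minimizes
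$$\sum_s\Big[P(u_s)+3sKu_s+\tfrac12(u_s-h)^2\Big]+\tfrac12(\ell-1)rh^2-(a_\ell j_\ell+\theta_\ell)h\tag{12}$$
over $u\in[0,K]^r$ and $h\in\mathbb R$.

Take $u_s$ from (11) and $h=3j_\ell+\theta_\ell/(\ell r)$. Since $\sum_su_s=j_\ell$, the derivative of (12) in $h$ vanishes. Its right and left derivatives in $u_s$ are
$$3(u_s+sK-j_\ell)\pm1-\theta_\ell/(\ell r).$$
If $u_s<K$, then $u_s+sK\ge j_\ell$ and the right derivative is positive. If $u_s>0$, then $u_s+sK\le j_\ell$ and the left derivative is negative.

The function (12) is convex and its nonsmooth part is separable. Every feasible direction that changes $u$ therefore has a positive directional derivative. Hence (11) is the only minimizing $u$, and Lemma 8 determines the other coordinates. ∎

### Lower bound

*Proof of the lower bound in Theorem 1* In every dataset of stage $L$, use the probes
$$g_i=\xi_q-(i-\tfrac12)/R,\qquad i=1,\dots,R,$$
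where $\xi_q$ is the last coordinate of that dataset's variable. At the limit point of Lemma 9,
$$R\xi_q=\operatorname{dist}(u_{Ls},2R\mathbb Z)$$
is an integer in $\{0,\dots,R\}$ with the parity of $u_{Ls}$. No probe vanishes there. Since $R$ is even,
$$\sum_{i=1}^R(-1)^i\operatorname{sign}(g_i)=\begin{cases}0,&u_{Ls}\text{ even},\\-2,&u_{Ls}\text{ odd}.\end{cases}\tag{13}$$
Because $K$ is even, all $u_{Ls}$ are even when $j_L$ is even, and exactly one is odd when $j_L$ is odd.

Fix $\varepsilon$ so small that, for every digit string, the probes have these signs at all minimizers. Lemma 7 then gives regression data with $q$ regressors and $pR+2q\le n/2$ observations per dataset, together with test values
$$\lambda(j)=1-\mu(j)/A\in(0,1].$$
Fill the remaining $m-rL$ datasets with zeros. Their optimal coefficients and scores vanish.

*The switching edge.* Add regressor $p$, with entry $(-1)^i/(\delta w_k)$ in the observation of probe $g_i$ in dataset $k$, and zero in all other observations. The problem just constructed is now the reduced problem. By Lemma 7 and (13), $\rho(\lambda(j))$ equals $0$ for even $j_L$ and $4$ for odd $j_L$. Thus
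$$\rho(\lambda(j))<\lambda(j)\quad(j_L\text{ even}),\qquad\rho(\lambda(j))>\lambda(j)\quad(j_L\text{ odd}).\tag{14}$$
By Lemma 4(b), group $p$ is zero in every minimizer in the first case and nonzero in every minimizer in the second. As $j$ increases lexicographically, $\lambda(j)$ decreases and the parity of $j_L$ changes
$$rK(rK+1)^{L-1}\ge r^LR^{qL}$$
times.

*Time courses.* Let $(x_{kt},y_{kt})$ be these regression data, and take gene $1$ as the target. For $M>0$, form the time course
$$Mx_{k1},\quad(y_{k1},0,\dots,0),\quad Mx_{k2},\quad(y_{k2},0,\dots,0),\quad\dots$$
Prepend zero vectors until it has $n+1$ time points. Use penalty parameter $M\lambda$ and coefficients $\beta=Mb$.

The transitions leaving $Mx_{kt}$, together with the penalty, reproduce the regression objective in $\beta$. Transitions leaving the prepended zero vectors add constants. A transition leaving $(y_{kt},0,\dots,0)$ adds a convex term whose gradient in $\beta$ has norm at most $2\delta w_k|y_{kt}|/M$.

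By Lemma 4(c), the finitely many strict inequalities (14) persist for large $M$. For such an $M$, they also persist under every sufficiently small perturbation of the time courses. The edge $p\to1$ therefore switches at least $r^LR^{qL}$ times on a nonempty open set of data. ∎

## References

1. Liu LZ, Wu FX, Zhang WJ: **A group LASSO-based method for robustly inferring gene regulatory networks from multiple time-course datasets.** *BMC Systems Biology* 2014, **8**(Suppl 3):S1.
2. Yuan M, Lin Y: **Model selection and estimation in regression with grouped variables.** *Journal of the Royal Statistical Society, Series B* 2006, **68**:49-67.
3. Mairal J, Yu B: **Complexity analysis of the Lasso regularization path.** *Proceedings of ICML* 2012. arXiv:1205.0079.
4. Gärtner B, Jaggi M, Maria C: **An exponential lower bound on the complexity of regularization paths.** arXiv:0903.4817.
5. Rosset S, Zhu J: **Piecewise linear regularized solution paths.** *Annals of Statistics* 2007, **35**:1012-1030.
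6. Le TQ, Nguyen AT, Nguyen VA: **Provably data-driven multiple hyper-parameter tuning with structured loss function.** 2026. arXiv:2602.02406.
7. Rörig T, Witte N, Ziegler GM: **Zonotopes with large 2D-cuts.** *Discrete & Computational Geometry* 2009, **42**:527-541. arXiv:0710.3116.
8. Yarotsky D: **Error bounds for approximations with deep ReLU networks.** *Neural Networks* 2017, **94**:103-114.
9. Ben-Tal A, Nemirovski A: **On polyhedral approximations of the second-order cone.** *Mathematics of Operations Research* 2001, **26**:193-205.
10. Bach F, Jenatton R, Mairal J, Obozinski G: **Optimization with sparsity-inducing penalties.** *Foundations and Trends in Machine Learning* 2012, **4**:1-106.
11. Basu S, Pollack R, Roy MF: **On the Betti numbers of sign conditions.** *Proceedings of the American Mathematical Society* 2005, **133**:965-974.
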